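# Which Sums of Dependent Log-Normals Are Generalized Gamma Convolutions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A log-normal variable is a generalized gamma convolution (GGC), and is therefore infinitely divisible with a bell-shaped density. We ask for which covariance matrices the same holds for a sum of dependent log-normals. The answer is governed by the *regression sums*: regress one logarithm on any set of the others and add up the coefficients. If all regression sums lie strictly between 0 and 2, then at short maturities the sum is a GGC, whatever the means. If one lies outside $[0,2]$, then at every short maturity some choice of means gives a sum that is not a GGC. The GGC property holds at every maturity when the regression sums lie in $[0,1]$, and, for two summands, when they lie in $[0,2]$. Positive correlation alone implies neither infinite divisibility nor unimodality.

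**Keywords:** log-normal distribution · generalized gamma convolution · infinite divisibility · Black-Scholes model · saddle-point method

## 1 Introduction

Basket values, Asian averages and aggregate insurance losses are commonly modelled by

$$S=e^{Y_1}+\cdots+e^{Y_d},\qquad Y\sim\mathsf N(\nu,t\Sigma),$$

with $\Sigma$ positive definite. For a Black-Scholes basket, $t>0$ is the maturity and $\nu$ absorbs the drifts and portfolio weights. Botev, Salomone and Mackinlay [6] estimate the density of $S$ by pushing a scale parameter into the Gaussian mean, and use this to study how correlation affects its shape. We make that parameter complex and ask which dependence structures preserve the analytic structure of a single log-normal.

That structure was found by Thorin [17]: the log-normal law is a *generalized gamma convolution*, a weak limit of sums of independent gamma variables. Equivalently, $S$ is a GGC if

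$$\mathbb Ee^{-\lambda S}=\exp\Big(-b\lambda-\int_0^\infty\ln(1+\lambda/u)\,U(\mathrm du)\Big)$$

for some $b\ge0$ and some positive measure $U$. Every GGC is infinitely divisible, self-decomposable and unimodal [4].

Bondesson [4, 5] proved that the class is closed under independent products as well as sums. This covers tree-structured models, such as the Asian average $e^{Z_1}(1+e^{Z_2}(1+\cdots))$ and the equicorrelated basket in [6]. Closure under powers is the subject of [16, 18]. For general $\Sigma$, the left tail is described in [9] and the Laplace transform is approximated in [11]. We know of no published GGC criterion that covers an open set of covariance matrices when $d\ge3$.

For a nonempty index set $I$ and $j\notin I$, define the **regression sum**

$$\beta(j\mid I)=\Sigma_{jI}\Sigma_{II}^{-1}\mathbf 1 .$$

It is the sum of the coefficients in the linear regression of $Y_j$ on $Y_I$. Our contributions are the following.

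**Short maturities.** Let $\mathcal G$ be the set of $\Sigma$ for which there is a $t_0>0$ such that $S$ is a GGC for all $\nu$ and all $t<t_0$. In every dimension, we determine $\mathcal G$ apart from the cases where a regression sum equals 0 or 2. Its interior is exactly the set where all regression sums lie in $(0,2)$.

**Arbitrary maturities.** Regression sums in $[0,1]$ give a GGC for every $t$. Individual regression coefficients may be negative, and no Markov property is needed. For $d=2$ we obtain a necessary and sufficient condition, including the boundary cases.

**Wider implications.** The gamma-convolution approximation of [8] requires its target to be a GGC; see the discussion in [12]. Our results give a finite test on $\Sigma$ for this requirement. They also show that it can fail for two positively correlated assets.

Section 2 sets up the Laplace transform. Section 3 treats short maturities and Section 4 arbitrary maturities. The proofs of the three theorems are in the Appendix.

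## 2 Laplace Transform and Regression Sums

Write $K=\Sigma^{-1}$, and let $\phi_\Sigma$ be the centred normal density with covariance $\Sigma$. Functions and products of vectors are taken coordinatewise. Define the entire function

$$\Lambda(z)=\int_{\mathbb R^d}\phi_{t\Sigma}(y-z)\exp(-t^{-1}\mathbf 1^\top e^{y})\,\mathrm dy,\qquad z\in\mathbb C^d. \tag{1}$$

Then $\mathbb Ee^{-\lambda S}=\Lambda(\nu+\mathbf 1\ln(t\lambda))$. Where $\Lambda(z)\ne0$, let $\langle\cdot\rangle$ denote the average under the normalized complex integrand, and put

$$x=\langle e^y\rangle=-t\nabla\Lambda/\Lambda,\qquad \mu=\operatorname{Im}x,\qquad m=\operatorname{Im}\langle y\rangle=\operatorname{Im}z-\Sigma\mu. \tag{2}$$

These identities follow by integration by parts. Completing the square gives

$$x_j(z)=e^{z_j+t\Sigma_{jj}/2}\,\Lambda(z+t\Sigma\mathbf e_j)/\Lambda(z), \tag{3}$$

the multivariate form of the functional differential equation used in [13]. If $\Lambda$ has no zero on the segment from $z$ to $z+t\Sigma\mathbf e_j$, then (3) shows that $x_j(z)$ has an argument $\alpha_j(z)$ satisfying

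$$\alpha_j(z)=\int_0^1m_j(z+ut\Sigma\mathbf e_j)\,\mathrm du,\qquad 
\frac{\partial\alpha_j}{\partial\operatorname{Re}z_j}=\frac{\mu_j(z)-\mu_j(z+t\Sigma\mathbf e_j)}t. \tag{4}$$

The following criterion is a form of the standard one in [4].

**Lemma 1 (GGC Criterion).**

1. If $\Lambda\neq0$ and $\mathbf 1^\top\mu\ge0$ at all points $a+is\mathbf 1$ with $a\in\mathbb R^d$ and $0\le s<\pi$, then $S$ is a GGC for every $\nu$.
2. If $S$ is a GGC, then $\Lambda(\nu+\zeta\mathbf 1)\ne0$ for $|\operatorname{Im}\zeta|<\pi$. If $S$ is infinitely divisible, this holds for $|\operatorname{Im}\zeta|<\pi/2$.

*Proof.* In part 1, the function $-\lambda\frac{\mathrm d}{\mathrm d\lambda}\ln\mathbb Ee^{-\lambda S}=\mathbf 1^\top x/t$ is positive on $(0,\infty)$ and vanishes at $0+$. It extends holomorphically to the upper half-plane with nonnegative imaginary part. By [15, Theorem 6.2], it equals $b\lambda+\int\lambda(\lambda+u)^{-1}U(\mathrm du)$, and integration gives the GGC form.

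In part 2, the Laplace exponent is holomorphic on $\mathbb C\setminus(-\infty,0]$ or on $\operatorname{Re}\lambda>0$, respectively. ∎

For $\omega\in\mathbb R^d$, let $q^I(\omega)$ equal $\Sigma_{II}^{-1}\omega_I$ on $I$ and zero elsewhere. Set

$$\omega^I=\omega-\Sigma q^I(\omega),\qquad \omega^\emptyset=\omega .$$

Thus $\omega^I$ is the $K$-orthogonal projection of $\omega$ onto $V_I=\{\eta:\eta_I=0\}$, and $\mathbf 1^I_j=1-\beta(j\mid I)$ for $j\notin I$. Positive definiteness and block inversion give

$$\mathbf 1^\top q^I(\mathbf 1)>0\quad(I\neq\emptyset),\qquad 
q^I_j(\omega)=(\Sigma_{II}^{-1})_{jj}\,\omega_j^{I\setminus\{j\}}\quad(j\in I). \tag{5}$$

The next identity is familiar from weighted least squares [3].

**Lemma 2 (Convex Combination).** For a nonnegative diagonal matrix $D$,

$$(\mathrm{Id}+\Sigma D)^{-1}\omega=\sum_Ip_I\,\omega^I,\qquad p_I=\frac{\det\Sigma_{II}\prod_{j\in I}D_{jj}}{\det(\mathrm{Id}+\Sigma D)},\qquad\sum_Ip_I=1.$$

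*Proof.* The determinant and adjugate of $\mathrm{Id}+\Sigma D$ are affine in each $D_{jj}$. In the determinant, $\prod_{j\in I}D_{jj}$ has coefficient $\det\Sigma_{II}$. To identify its coefficient in the adjugate applied to $\omega$, take $D=0$ off $I$ and $D=N\,\mathrm{Id}$ on $I$. The left side then tends to $\omega^I$ as $N\to\infty$. ∎

## 3 Short Maturities

**Theorem 1 (Classification).**

1. If every regression sum lies in $(0,2)$, there is a $t_0>0$ such that $S$ is a GGC for all $t<t_0$ and all $\nu$.
2. If some regression sum lies outside $[0,2]$, then for every sufficiently small $t$ there is a $\nu$ for which $S$ is not a GGC. If it lies outside $[-1,3]$, then $\nu$ can be chosen so that $S$ is not infinitely divisible.

A small change in $\Sigma_{jI}$ moves $\beta(j\mid I)$ in either direction. Hence part 1 describes exactly the interior of $\mathcal G$.

Where does the number 2 come from? The saddle point of (1) at $z=a+is\mathbf 1$ solves $y+\Sigma e^y=z$. While $|\operatorname{Im}y_j|<\pi$, Lemma 2 makes $\operatorname{Im}y$ a convex combination of the vectors $s\mathbf 1^I$. These stay in $(-\pi,\pi)^d$ for all $0\le s<\pi$ exactly when $|1-\beta(j\mid I)|\le1$ for all $I$ and $j$. The proof must also show that this saddle dominates, uniformly in $a$, and handle its degeneration at $s=\pi$.

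### 3.1 Examples

Consider two assets with volatilities $\sigma_1\le\sigma_2$ and correlation $\varrho$. The regression sum of larger modulus is $\varrho\sigma_2/\sigma_1$. With volatilities 10% and 40% and correlation $0.8$, it equals $3.2$. At every short maturity, some long-only basket of these assets is therefore not infinitely divisible. In any dimension, a single negative correlation excludes $\Sigma$ from $\mathcal G$.

Next let $Y_j=bY_1+Z_j$ for $j\ge2$, with independent nondegenerate normals $Y_1,Z_2,\dots,Z_d$ and $b>1$. This model satisfies the condition $\Sigma_{11}<\Sigma_{1j}$ of [6, Theorem 1]. Its regression sums equal $b$ when $1\in I$, and lie in $(0,1)$ otherwise. So $\Sigma\in\mathcal G$ for $b<2$ and $\Sigma\notin\mathcal G$ for $b>2$. The four-dimensional test matrix in [6] has exactly $b=2$.

## 4 Arbitrary Maturities

Saddle-point approximations say little at a fixed maturity. The next two results use a maximum principle for $m$ instead.

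**Theorem 2 (All Maturities).** If every regression sum lies in $[0,1]$, then $S$ is a GGC for all $\nu$ and all $t>0$.

**Theorem 3 (Two Summands).** For $d=2$, the sum is a GGC for all $\nu$ and all $t>0$ if and only if

$$0\le\Sigma_{12}\le2\min(\Sigma_{11},\Sigma_{22}).$$

### 4.1 Overlapping Returns and Stationary Models

**Corollary 1 (Convex Covariances).** Let $\Sigma_{jk}=C(|u_j-u_k|)$ be positive definite, where $u_j\in\mathbb R$ and $C$ is nonnegative, nonincreasing and convex on $[0,\infty)$. Then $S$ is a GGC for all $\nu$ and $t$.

*Proof.* Suppose $q^I(\mathbf 1)\ge0$, as holds for singletons. The function $\sum_{k\in I}q^I_k(\mathbf 1)C(|u-u_k|)$ is nonnegative and equals 1 at the points $u_k$, $k\in I$. It is convex between consecutive such points and decreases beyond the extreme ones. Its value $\beta(j\mid I)$ at $u_j$ therefore lies in $[0,1]$. By (5) and induction on $|I|$, this applies to every $I$. Now use Theorem 2. ∎

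The choice $C(u)=\sigma^2(T-u)_+$ gives weighted sums of Black-Scholes gross returns over overlapping windows of length $T$. Negative regression coefficients occur here. For three windows spaced $T/2$ apart, regressing the first on the other two gives $2/3$ and $-1/3$.

The regularized logarithmic covariance of Bacry and Muzy [2] is also convex. By closure under weak limits, their log-normal multifractal measure assigns a GGC mass to every bounded interval.

### 4.2 Shape of the Density

**Corollary 2 (Bell Shape).** Whenever $S$ is a GGC, the $n$th derivative of its density changes sign exactly $n$ times, for every $n\ge0$.

*Proof.* By (1), $|\mathbb Ee^{-iuS}|$ is at most a constant times $\mathbb Ee^{-|u|S}$. This decays faster than any power of $|u|$, so the density is smooth on $\mathbb R$. Smooth GGC densities have the stated property by Kwaśnicki [10, Corollary 1.2]. ∎

**Proposition 1 (Failure of Unimodality).** For $d=3$, the sum can fail to be unimodal even when all correlations of $Y$ are arbitrarily close to 1.

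*Proof.* With independent standard normals $Z_1,Z_2$, put

$$Y_{1,2}=\pm(1+\sigma Z_1)+b(Z_2+R),\qquad Y_3=N(Z_2+R).$$

The correlations tend to 1 as $b\to\infty$, regardless of $N>0$ and $R$. Fix $b$, and let $N\to\infty$ and then $R\to\infty$. We obtain

$$\mathbb P(S\le\gamma)/\mathbb P(Z_2<-R)\longrightarrow F(\gamma)=\mathbb P(2\cosh(1+\sigma Z_1)\le\gamma).$$

If all these sums were unimodal, $F$ would be convex and then concave. It vanishes up to 2 and has infinite right derivative there, so it would be concave on $[2,\infty)$. This gives $F(2.5)\ge F(3.5)/3$, which is false for small $\sigma$ because $2.5<2\cosh1<3.5$.

Finally, unimodal laws form a weakly closed set, so a little independent noise makes the covariance positive definite without restoring unimodality. ∎

## 5 Conclusions

Apart from boundary cases, the GGC property at short maturities is decided by whether the regression sums lie between 0 and 2. The condition $0\le\beta(j\mid I)\le2$ is necessary for the property to hold at all maturities, and it is sufficient when $d=2$. For $d\ge3$ we have proved sufficiency at all maturities only for the range $[0,1]$. Whether the full range $[0,2]$ suffices remains open.

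## Appendix

### Proof of Theorem 1, part 1

The hypothesis implies that all entries of $\Sigma$ are positive. Choose $\varepsilon_0\in(0,1]$ and $c_0>0$ such that $|\mathbf 1^I_j|\le1-\varepsilon_0$ and $\mathbf 1^\top q^I(\mathbf 1)\ge c_0$ for all $I\ne\emptyset$ and all $j$.

Consider a convex combination $m=s\sum_Ip_I\mathbf 1^I$ with $0\le s\le\pi$. Put $\kappa=\pi-\min_jm_j$ and $P=1-p_\emptyset$. Then $\kappa\le\pi-s+2sP$ and $|m_j|\le s(1-\varepsilon_0P)$. Consequently

$$\kappa\ge\pi-s,\qquad\pi-|m_j|\ge\frac{\varepsilon_0\kappa}2,\qquad\mathbf 1^\top K(s\mathbf 1-m)\ge\frac{c_0}2(\kappa-\pi+s). \tag{6}$$

We use the following standard facts from [14, Chapter 15] and [7].

- A proper holomorphic map from an open subset of $\mathbb C^d$ to a domain in $\mathbb C^d$ is a finite branched covering. It is biholomorphic if some regular value has exactly one preimage.
- Near an isolated point of a fibre, a holomorphic map between open subsets of $\mathbb C^d$ restricts to such a covering.
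- If the imaginary part of a holomorphic function attains its maximum on an irreducible analytic set, it is constant there. Compact analytic sets in $\mathbb C^d$ are finite.

**Lemma 3 (Phase Equation).** For $r\in[0,\infty)^d$, consider

$$m+\Sigma(r\sin m)=\omega,\qquad A=K+\operatorname{diag}(r\cos m). \tag{7}$$

1. For any positive definite $\Sigma$, suppose $|\omega^I_j|<\pi$ for all $I,j$. Then (7) has a unique solution $\bar m(r,\omega)\in(-\pi,\pi)^d$. It is smooth in $(r,\omega)$, and $A$ is positive definite.
2. Under the hypothesis of Theorem 1, part 1, $\bar m(r,s\mathbf 1)$ extends continuously to $s=\pi$. Its value there is either $\pi\mathbf 1$, or a solution in $(-\pi,\pi)^d$ with $A$ positive definite.

*Proof.* Define $T(y)=y+\Sigma(r\sinh y)$ on $\Omega=\{y:\max_j|\operatorname{Im}y_j|<\pi\}$. Let $\mathcal T$ be the convex tube of all $\zeta$ with $|(\operatorname{Im}\zeta)^I_j|<\pi$ for all $I,j$. For $y=\rho+im$, the equation $T(y)=\zeta$ reads

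$$K(m-\operatorname{Im}\zeta)+r\cosh\rho\sin m=0,\qquad K(\rho-\operatorname{Re}\zeta)+r\sinh\rho\cos m=0 .$$

Since $\sin m_j/m_j>0$, Lemma 2 places $m$ in the convex hull of the vectors $(\operatorname{Im}\zeta)^I$.

Suppose $\zeta$ is bounded and $\max_j|m_j|\le\pi-\varepsilon$. The first equation bounds $r_j\cosh\rho_j$ whenever $\cos m_j<0$. Taking the inner product of the second with $\rho$ then gives $\rho^\top K\rho\le C|\rho|$, so $\rho$ is bounded. Therefore $T:T^{-1}(\mathcal T)\to\mathcal T$ is proper. The value 0 has the single preimage 0 and is regular, so this map is biholomorphic.

The symmetry $y\mapsto-\overline y$ shows that the preimage of $i\omega$ is purely imaginary. The Jacobian there is $\Sigma A$. Smoothness follows from the implicit function theorem, and $A$ is positive definite by continuation from $\omega=0$. This proves part 1.

For part 2, consider the fibre $T^{-1}(i\pi\mathbf 1)\subset\Omega$. On it, (6) shows that $H=\mathbf 1^\top K(\pi\mathbf 1-m)$ satisfies $0<c_0\kappa/2\le H\le C\kappa$. By (6) and the bound on $\rho$, each subset $\{H\ge\varepsilon\}$ of the fibre is compact. Hence $H$ attains its maximum on every irreducible component and is constant there. Each component is then compact, so the fibre is discrete.

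Suppose (7) has a solution $m\in(-\pi,\pi)^d$ for $\omega=\pi\mathbf 1$. Near $im$, the map $T$ is a branched covering. It has one sheet, because its image meets $\mathcal T$ in an open set. Thus $A$ is invertible. The implicit function theorem and part 1 give $\bar m(r',s\mathbf 1)\to m$ as $(r',s)\to(r,\pi)$, so $A$ is positive definite. If there is no such solution, (6) leaves $\pi\mathbf 1$ as the only possible limit point. ∎

In the setting of part 1 of the lemma, let $m=\bar m(re^\rho,\omega)$ and define

$$\Psi(\rho)=\tfrac12\rho^\top K\rho-\tfrac12(m-\omega)^\top K(m-\omega)+\sum_jr_je^{\rho_j}\cos m_j .$$

With $A$ evaluated at $re^\rho$ and $B=\operatorname{diag}(re^\rho\sin m)$, differentiation of (7) gives

$$\nabla\Psi=K\rho+re^\rho\cos m,\qquad\nabla^2\Psi=A+BA^{-1}B\succ0. \tag{8}$$

By continuity, $\Psi$ is also convex for $\omega=\pi\mathbf 1$.

Take $r=\mathbf 1$ and $\omega=s\mathbf 1$ with $0\le s<\pi$. Since $A\succ0$,

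$$e^{\rho_j}\cos m_j\ge-K_{jj}, \tag{9}$$

so $\Psi$ grows at least quadratically. Hence $\nabla\Psi(\rho)=Ka$ has a unique solution for each $a\in\mathbb R^d$. This defines a saddle point $\hat y=\hat\rho+i\hat m$, smooth in $(a,s)$, with

$$\hat y+\Sigma e^{\hat y}=z=a+is\mathbf 1. \tag{10}$$

For $s=0$ it is the real saddle point used in [1, 11]. From now on, $\kappa=\kappa(a,s)=\pi-\min_j\hat m_j$. The inequalities (6) hold for $\hat m$.

**Lemma 4 (Uniform Saddle-Point Approximation).** Fix $\delta>0$. The function $\max(\kappa,\delta)$ is Lipschitz on $\mathbb R^d\times[0,\pi)$. For small $t$, $\Lambda$ has no zero on $\{\kappa\ge\delta\}$, and $m-\hat m\to0$ uniformly there as $t\to0$.

*Proof.* Take any sequence $(a_n,s_n)$ with $\kappa\ge\delta$, and any $t_n\to0$. It suffices to obtain the conclusions along a subsequence. We may assume

$$s_n\to s,\qquad\hat m_n\to m^*,\qquad r_n=e^{\hat\rho_n}\to r\in[0,\infty]^d .$$

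Put $I=\{j:r_j=\infty\}$ and let $J$ be its complement. By (6), $m^*\in(-\pi,\pi)^d$. Since $r_n\sin\hat m_n$ is bounded, $m^*_I=0$.

The vector $m^*_J$ solves (7) with covariance $K_{JJ}^{-1}$ and right side $s\mathbf 1^I_J$. If $I\ne\emptyset$, part 1 of Lemma 3 applies to this reduced system, because its projected vectors are $s\mathbf 1^{I'}$ with $I'\supset I$. If $I=\emptyset$, one of the two parts applies directly. In every case, $K_{JJ}+\operatorname{diag}(r_J\cos m^*_J)$ is positive definite.

The diagonal entries of $A_n=K+\operatorname{diag}(r_n\cos\hat m_n)$ indexed by $I$ tend to $+\infty$. So the least eigenvalue of $A_n$ is bounded away from zero. By (10),

$$\mathrm d\hat y=(K+\operatorname{diag}e^{\hat y})^{-1}K\,\mathrm dz,$$

and the matrix being inverted has real part $A_n$. This proves the Lipschitz assertion.

*The contour.* Write $g(u)=e^u-1-u$. With $y=\hat y_n+\eta$, the integrand in (1) is a nonzero constant times $e^{-W_n(\eta)/t_n}$, where

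$$W_n(\eta)=\tfrac12\eta^\top K\eta+\sum_jr_{n,j}e^{i\hat m_{n,j}}g(\eta_j).$$

Let $W$ be the limit of $W_n$ after deleting the summands with $j\in I$. For real $\rho$ and $b$,

$$\operatorname{Re}W(\rho+ib)=\tfrac12\rho^\top K\rho-\tfrac12b^\top Kb+\sum_{j\in J}r_j\big[e^{\rho_j}\cos(m_j^*+b_j)-(1+\rho_j)\cos m_j^*+b_j\sin m_j^*\big]. \tag{11}$$

For $\rho\in V_I$, define $b(\rho)\in V_I$ by $b_J=\bar m(r_Je^{\rho_J},s\mathbf 1^I_J)-m_J^*$, using the reduced system. Then (11) equals $\Psi$ minus its tangent plane at 0. By (8), it is positive for $\rho\ne0$ and tends to infinity. We modify $b$ three times, keeping this positivity.

1. Far from 0, multiply $m^*+b$ by a cutoff that decreases from 1 to 0. The cosines involving $b$ cannot decrease, and the other terms involving $b$ are bounded.
2. Near 0, multiply $b$ by a cutoff that vanishes around 0. There (11) is concave in $b\in V_I$, and for $\rho\neq0$ it is positive at both $b=0$ and $b=b(\rho)$.
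3. Mollify slightly. This changes $b$ only on a compact annulus.

The resulting $b$ is smooth, vanishes near 0, and equals $-m^*$ outside a ball. Extend it to $\mathbb R^d$ as a function of $\rho_J$ only.

For large $n$, Cauchy's theorem moves the integral to $\eta=\rho+ib(\rho)$, through the contours $\operatorname{Im}y=u(\hat m_n+b(\rho))$, $0\le u\le1$. Along these contours, $\cos\operatorname{Im}y_j>0$ unless $j\in J$ and $\rho_J$ lies in a fixed ball. The integrand therefore has Gaussian decay throughout. The Jacobian is bounded.

*The estimates.* There are $\delta',\varepsilon>0$ such that, for large $n$, we have $b=0$ on $|\rho|\le\delta'$ and

$$\operatorname{Re}W_n(\rho+ib(\rho))\ge
\begin{cases}\varepsilon\sum_j(1+r_{n,j})\rho_j^2,&|\rho|\le\delta',\\[2pt]
\varepsilon(1+|\rho|^2)+\frac14\sum_{j\in I}r_{n,j}\,g(\rho_j),&|\rho|>\delta'.\end{cases}$$

The first line follows from Taylor's formula and the positive definiteness established above. For large $|\rho|$, the second follows from the quadratic term, since the exponential terms indexed by $J$ are bounded below. On a compact annulus, it follows near $V_I$ from the positivity of (11), and away from $V_I$ from $r_{n,j}\to\infty$ and $\cos\hat m_{n,j}\to1$ for $j\in I$.

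On the small ball, substitute $\rho_j=(t_n/(1+r_{n,j}))^{1/2}u_j$. After division by

$$N_n=t_n^{d/2}\prod_j(1+r_{n,j})^{-1/2},$$

the integral converges, by dominated convergence, to a complex Gaussian integral. Its quadratic form has positive definite real part, so the limit is nonzero. The rest of the contour contributes $O(t_n^{-d/2}e^{-\varepsilon/t_n}N_n)$. With a factor $\eta$ inserted, both parts are $o(N_n)$. Hence $\Lambda\ne0$ eventually, and $\langle y\rangle-\hat y_n\to0$. ∎

We now treat the region where the saddle may degenerate. By Lemma 4, for all sufficiently small $t$ the following hold.

- The function $\max(\kappa,\frac12)$ varies by at most $\frac14$ along each segment in (4).
- On $\{\kappa\ge\frac12\}$, we have $\Lambda\ne0$, $\|m-\hat m\|_\infty<\varepsilon_0/4$ and $|\mathbf 1^\top K(m-\hat m)|<c_0/4$.

Fix such a $t$. By (4) and (6),

$$0<\alpha_j<\pi\quad\text{for all } j,\text{ wherever }1\le\kappa\le2. \tag{12}$$

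**Claim.** For every $s\in[0,\pi)$, $\Lambda(a+is\mathbf 1)$ has no zero, and $0<\alpha_j<\pi$ for all $j$ wherever $\kappa\le2$.

The claim holds for $s\le\pi-1$, since then $\kappa\ge1$. Let $s_0$ be the supremum of the levels up to which it holds, and suppose $s_0<\pi$. We extend it past $s_0$ in three steps.

*No zeros.* For $s<s_0$, the vector $\mu$ is positive on $\{\kappa\le2\}$ and bounded elsewhere. Since $\partial_s\ln|\Lambda|=\mathbf 1^\top\mu/t$,

$$|\Lambda(a+is\mathbf 1)|\ge e^{-C/t}\Lambda(a)\qquad(0\le s\le s_0).$$

If $\kappa\le1$, then $\cos\hat m_j\le-\frac12$ for all $j$, so (9) and (10) give $e^{a_j}\le2K_{jj}$. Choose $M$ so that $e^a\in[0,M]^d$ at all these points and along their segments in (4).

As a function of $(e^a,s)$, $\Lambda$ is continuous on the compact set $[0,M]^d\times[0,\pi]$ and positive at $s=0$. Thus it has no zero in this box up to some level $s_1>s_0$. Outside the box, $\kappa>1$ and there are no zeros either. By (3), $m$ is uniformly continuous on the box up to level $s_1$.

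*Upper bound.* Shrink $s_1-s_0$ if necessary. If $s\in[s_0,s_1]$ and $\kappa(a,s)\le1$, then the segments in (4) starting at $a+is_0\mathbf 1$ lie in $\{\kappa<2\}$. On them $\mu\ge0$, by continuity from lower levels. Hence $m_j=s_0-(\Sigma\mu)_j\le s_0$. Uniform continuity now gives $\alpha_j(a+is\mathbf 1)<\pi$.

*Lower bound.* Fix $s\in[s_0,s_1]$ and $j$, and suppose the closed set $\{a:\kappa\le1,\ \alpha_j\le0\}$ is nonempty. Its coordinates are bounded above, so it contains a point $a$ maximizing $\mathbf 1^\top a$. By maximality and (12), we have $\alpha_j\in(0,\pi)$ at $a+t\Sigma\mathbf e_j$, and at $a+u\mathbf e_j$ for small $u>0$. Therefore $\alpha_j=0$ and $\partial\alpha_j/\partial a_j\ge0$ at $a$. But (4) gives

$$\partial\alpha_j/\partial a_j=-\mu_j(z+t\Sigma\mathbf e_j)/t<0 .$$

This contradiction extends the claim to $s_1$, and so proves it.

It remains to check the sign in Lemma 1. For $\pi-\frac12\le s<\pi$, we have $\mathbf 1^\top\mu>0$: use the claim where $\kappa\le1$, and (6) where $\kappa\ge1$. On the strip $0\le\operatorname{Im}\zeta\le\pi-\frac12$, the function $\mathbf 1^\top\mu(a+\zeta\mathbf 1)$ is bounded and harmonic. It vanishes on the lower edge and is positive on the upper edge, so it is nonnegative throughout. ∎

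### Proof of Theorem 1, part 2

Regression sums do not change when $\Sigma$ is multiplied by a scalar. In the remaining proofs we absorb $t$ into $\Sigma$ and use (1) with $t=1$.

We first compactify the space of means. For $c\in[0,\infty]^d$, let $I=\{j:c_j=\infty\}$. Let $\mathbb P_c$ be the law on $V_I$ with density proportional to

$$\exp\Big(-\tfrac12\eta^\top K\eta-\sum_{j\notin I}c_j\,g(\eta_j)\Big),$$

and put $\chi(c,\omega)=\mathbb E_ce^{i\omega^\top K\eta}$.

The map $c\mapsto\mathbb E_cf$ is continuous on this compact cube for every continuous $f$ of at most exponential growth. Indeed, the normalized measure $e^{-c_jg(u)}\mathrm du$ tends to a point mass at 0 as $c_j\to\infty$. The factors whose $c_j$ has a finite limit converge boundedly, and $f\phi_\Sigma$ has Gaussian decay.

Every $a\in\mathbb R^d$ equals $\ln c+\Sigma c$ for a unique $c\in(0,\infty)^d$, namely the one for which $\ln c$ is the mode of the integrand in (1). The substitution $y=\ln c+\eta$ shows that

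$$\Lambda(a+i\omega)=\chi(c,\omega)\times(\text{a zero-free entire function of }\omega). \tag{13}$$

Now let

$$\Lambda_\tau(z)=\int_{\mathbb R}\phi_{\tau^2}(y-z)\exp(-e^y/\tau^2)\,\mathrm dy .$$

For each $h>\pi$ and all small $\tau$, this function has a zero in $|\operatorname{Im}z|<h$. Otherwise, along a sequence $\tau\to0$, the functions $f_\tau=\tau^2\ln\Lambda_\tau$ would be holomorphic in that strip, with $\operatorname{Re}f_\tau\le(\operatorname{Im}z)^2/2$. On the real axis, Laplace's method gives

$$f_\tau(z)\to-\min_y\{(y-z)^2/2+e^y\}.$$

By Montel's theorem, the limit $f$ extends holomorphically to the strip, and $w=-f'$ satisfies $we^w=e^z$. Thus $w$ continues the principal Lambert function of $e^z$, and $w(-1+i\pi)=-1$. This contradicts $w'(1+w)e^w=e^z$.

Suppose that $\theta=1-\beta(j\mid I)$ has $|\theta|>1$. Let $\tau^2=\operatorname{Var}(Y_j\mid Y_I)$, which is proportional to the maturity. Take $c_I=\infty$, $c_j\in(0,\infty)$, and all other coordinates zero. Under $\mathbb P_c$, the variable $\mathbf 1^\top K\eta$ is $\theta\eta_j/\tau^2$ plus an independent, possibly degenerate, normal variable. Up to a zero-free factor, therefore,

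$$\chi(c,s\mathbf 1)=\Lambda_\tau\big(\ln(c_j\tau^2)+c_j\tau^2+is\theta\big).$$

Apply the preceding paragraph with $h=\pi|\theta|$. At every short maturity, some $c_j$ gives a zero at a real $s$ with $|s|<\pi$. By Hurwitz's theorem, nearby points $c'\in(0,\infty)^d$ give a zero with $|\operatorname{Re}s|<\pi$. By (13) and Lemma 1, $S$ is not a GGC for $\nu=\ln c'+\Sigma c'$.

If $|\theta|>2$, use $h=\pi|\theta|/2$ to exclude infinite divisibility. ∎

### Proof of Theorem 2

For real $\omega$ with $\chi(c,\omega)\ne0$, extend (2) to the cube by

$$\langle f\rangle=\mathbb E_c[fe^{i\omega^\top K\eta}]/\chi,\qquad m=\operatorname{Im}\langle\eta\rangle,\qquad\mu=K(\omega-m).$$

Write $\operatorname{Cov}(f,f')=\langle ff'\rangle-\langle f\rangle\langle f'\rangle$, and $G_j=c_je^{\eta_j}$ when $c_j<\infty$. Let $J=\{j:c_j=\infty\}$. Integration by parts on $V_J$ gives $\mu_j=\operatorname{Im}\langle G_j\rangle$ for $j\notin J$.

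For real vectors $v$ and $\xi$, the derivative of $v^\top m$ with respect to $\omega$ in direction $\xi$ is $\operatorname{Re}\operatorname{Cov}(v^\top\eta,\xi^\top K\eta)$. On $V_J$ we may replace $\xi$ by $\xi^J$. Integrating by parts along $\xi^J$ gives

$$\partial_\xi(v^\top m)=v^\top\xi^J-\sum_{j\notin J}\xi^J_j\operatorname{Re}\operatorname{Cov}(v^\top\eta,G_j). \tag{14}$$

Let $F_I$ denote the closed face of the cube on which $c_j=\infty$ for all $j\in I$.

**Lemma 5 (Maximum Principle).** Fix $\omega$ with $\chi\ne0$ on the cube, and let $j\notin I$.

1. If $|m_j|<\pi$ on $F_I$ and $\mu_j>0$ on $F_{I\cup\{j\}}$, then $\mu_j>0$ on $F_I\cap\{c_j>0\}$.
2. If $c$ maximizes $v^\top m$ on $F_I$, with $0<c_j<\infty$ and $\mu_j(c)>0$, then $\operatorname{Cov}(v^\top\eta,G_j)$ is real and nonnegative.

*Proof.* For $0<c_j<\infty$, reweight $\mathbb P_c$ by $e^{u\eta_j}$, or by $e^{-uG_j}$ with $u>-1$. Either tilt is a real translate of some $\mathbb P_{c'}$ with the same infinite coordinates. Real translations do not affect $m$.

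Both tilts increase $c_j$ when $u>0$. To see this, let $\Delta\ne0$ be the new mode. Then $c'=ce^\Delta$, except that $c'_j=(1+u)c_je^{\Delta_j}$ for the second tilt. On the finite coordinates, $K\Delta+c'-c$ equals $u\mathbf e_j$ for the first tilt and 0 for the second. Take the inner product with $\Delta$. In the first case we get $\Delta_j>0$. In the second we get $\Delta_j(c'_j-c_j)<0$, which forces $\Delta_j<0$ and $c'_j>c_j$.

Let $\langle\cdot\rangle^+$ refer to the first tilt with $u=1$. Then

$$\operatorname{Cov}(f,G_j)=\langle G_j\rangle(\langle f\rangle^+-\langle f\rangle). \tag{15}$$

If part 1 fails, choose a point of $F_I$ with $\mu_j\le0$ and $c_j$ maximal. There $0<c_j<\infty$, and $\mu_j=0$ by continuity. The number $\langle G_j\rangle$ is real and nonzero. It has an argument equal to the average of $m_j$ along the first tilt, so it is positive. By (15), the derivative of $\mu_j$ along the second tilt at $u=0$ is

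$$\operatorname{Im}\big(\langle G_j\rangle-\operatorname{Cov}(G_j,G_j)\big)=-\langle G_j\rangle\operatorname{Im}\langle G_j\rangle^+<0 .$$

This contradicts the maximality of $c_j$.

For part 2, stationarity under the second tilt makes the covariance real. By maximality and (15), its quotient by $\langle G_j\rangle$ has nonpositive imaginary part. Since $\operatorname{Im}\langle G_j\rangle>0$, the covariance is nonnegative. ∎

**Lemma 6 (Positive Phases).** Suppose $0<\omega_j^I<\pi$ for all $I$ and $j\notin I$. Then $\chi(c,\omega)\ne0$ on the cube, and

$$m(c,\omega)\in\operatorname{conv}\{\omega^J:J\supset I\}\qquad(c\in F_I).$$

*Proof.* Follow the ray $u\omega$ for $0\le u\le1$. Consider the maximal initial interval on which $\chi\ne0$ and $\|m\|_\infty<\pi$ throughout the cube. By compactness it is relatively open. On this interval we prove the inclusion for $u\omega$ by downward induction on $I$. It is trivial when $I$ contains every index.

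For $j\notin I$ and $u>0$, the induction hypothesis and (5) give $\mu_j>0$ on $F_{I\cup\{j\}}$. Lemma 5 and (14) then show that, at any maximizer of $v^\top m$ on $F_I$,

$$\partial_u(v^\top m)\le\max_{J\supset I}v^\top\omega^J .$$

The upper left Dini derivative of the continuous function $\max_{F_I}v^\top m$ obeys the same bound. This function vanishes at $u=0$, so it is at most $u\max_{J\supset I}v^\top\omega^J$. As $v$ is arbitrary, the inclusion follows.

In particular, $\|m\|_\infty$ stays away from $\pi$, and $\partial_u\ln|\chi|=-\omega^\top Km$ stays bounded. The interval is therefore also closed, and equals $[0,1]$. ∎

If all regression sums lie in $[0,1)$, apply Lemma 6 to $\omega=s\mathbf 1$ with $0<s<\pi$. Then $\mu$ is a convex combination of the vectors $sq^I(\mathbf 1)$. By (5), (13) and Lemma 1, $S$ is a GGC.

If they lie in $[0,1]$, then $\Sigma$ has nonnegative entries and every $q^I(\mathbf 1)$ is nonnegative. Lemma 2, with $D=\varepsilon^{-1}\mathrm{Id}$ on $I$ and zero elsewhere, writes $(\Sigma_{II}+\varepsilon\,\mathrm{Id})^{-1}\mathbf 1$ as a combination of the $q^J(\mathbf 1)$, $J\subset I$, with positive weights. The singletons make all its coordinates strictly positive. By (5), the regression sums of $\Sigma+\varepsilon\,\mathrm{Id}$ lie in $[0,1)$. Let $\varepsilon\to0$ and use the weak closure of the GGC class. ∎

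### Proof of Theorem 3

Necessity is part 2 of Theorem 1. By Theorem 2 and symmetry, it remains to treat

$$\beta=\Sigma_{12}/\Sigma_{11}\in(1,2],\qquad\beta'=\Sigma_{12}/\Sigma_{22}<1/\beta .$$

Fix $s\in(0,\pi)$ and $u_0\in(\beta's,s/\beta)$. We follow $\omega=(u,s)$ from $u=u_0$ to $u=s$. At $u_0$, Lemma 6 applies and gives, throughout the square $[0,\infty]^2$,

$$\chi\ne0,\qquad0\le m_1\le u,\qquad\mathbf 1^\top\mu\ge0. \tag{16}$$

On the face $c_1=\infty$, the problem is one-dimensional with phase $s-\beta u\in(-\pi,\pi)$. Lemma 6 and complex conjugation show that $\chi\ne0$ there, and that $\mu$ is a convex combination of

$$(u/\Sigma_{11},\,0)\qquad\text{and}\qquad K\omega=\big(K_{11}(u-\beta's),\,K_{22}(s-\beta u)\big).$$

Both vectors have positive first coordinate. Both also have positive coordinate sum: for $K\omega$, the sum is positive at $u_0$ and has derivative $K_{11}(1-\beta')>0$. Also $m_1=0$ on this face. So (16) and $\mu_1>0$ hold on the face for all $u\in[u_0,s]$.

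As long as $\chi\ne0$ and $|m_1|<\pi$ on the square, Lemma 5 gives $\mu_1>0$ wherever $c_1>0$. We have $\mathbf e_1^J=\mathbf e_1$ whenever $1\notin J$. Hence, at any maximizer of $v^\top m$ off the face, Lemma 5 and (14) give

$$\partial_u(v^\top m)\le v_1 .$$

Apply this with $v=\mathbf e_1$, $v=-\mathbf e_1$ and $v=K\mathbf 1$. The maxima of $m_1-u$, $-m_1$ and $-\mathbf 1^\top\mu$ over the square then have nonpositive upper left Dini derivative whenever they are positive. They start nonpositive, so they remain so. Finally,

$$\partial_u\ln|\chi|=\mu_1-(K\omega)_1\ge-(K\omega)_1,$$

so no zero can appear. By compactness, (16) continues to $u=s$. Lemma 1 completes the proof. ∎
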